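# Convergence of Lagrangian Dual Flows via an Undamped Oscillator

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian dual flows impose constraints on a pre-trained flow matching model by integrating a multiplier together with the sample. Kurtz and Davydov (2026) proved, by constructing a Lyapunov function, that the constraint violation vanishes at an explicit algebraic rate. In this paper, we give a shorter proof. The multiplier, scaled by $\sqrt{1-t}$, solves an undamped oscillator equation in logarithmic time. The scaling supplies all of the decay, so a one-line bound on the growth of the oscillator's energy is enough. The argument uses the original assumptions and gives a strictly larger exponent. It also proves the companion theorem for inequality constraints.

## 1 Introduction

Flow matching (Lipman et al., 2023) generates a sample by integrating a learned vector field over the unit time interval. In robotics and control, that sample must often satisfy constraints that were unknown during training. The *Lagrangian dual flows* (LDF) of Kurtz and Davydov (2026) enforce such constraints with a multiplier whose gain blows up at $t=1$. Their main theorem bounds the violation by $O((1-t)^\alpha)$ for an explicit $\alpha>0$.

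However, the proof has several stages. It introduces a Lyapunov function with a cross term and a matrix inverse, and proves it positive definite by block diagonalization. It then verifies a dissipation identity for a frozen system, estimates two remainders, and applies a comparison lemma to the square root of the function. Inequality constraints need a second Lyapunov function that dissipates for every active set.

We replace these stages with a substitution. Written in terms of $y=\sqrt{1-t}\,\lambda$, the violation carries an explicit factor $\sqrt{1-t}$, and $y$ obeys an equation with no damping term. There is then no dissipation to establish. We only need to bound the growth of $y$, and the usual sum of kinetic and potential energy does this.

This paper makes three contributions:

- We give a short, self-contained proof of the equality-constrained theorem (Theorem 1). The whole proof is Appendix A.1.
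- We obtain a larger and simpler exponent. For affine constraints whose Gram matrix is at least $\frac12I$, it equals $\frac12$, which cannot be improved in general.
- We derive the inequality-constrained theorem from the same estimate (Theorem 3).

Section 2 discusses earlier work and Section 3 recalls the setting. Section 4 states the results, Section 5 compares the exponents, and Section 6 concludes.

## 2 Related Work

**Primal-dual generation.** LDF builds on the differential multiplier method of Platt and Barr (1987). The dynamics, the assumptions and both convergence theorems with their original exponents are due to Kurtz and Davydov (2026). Theirs are the only earlier proofs we know, and we keep their logarithmic time change. Other recent analyses of primal-dual generation concern discrete multiplier updates in different algorithms (Chen et al., 2026; Khalafi et al., 2026).

**Growth of oscillators.** Both of our tools are classical. Removing a first-derivative term by rescaling is Liouville's transformation to normal form. Bounding solutions of $y''+q(\tau)y=0$ in terms of the distance from $q$ to a constant $\omega^2$ goes back at least to Levinson (1941). See Ghisi and Gobbino (2026) for the related method of approximate energies. We prove the forced vector version that we need.

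**Damped vector equations.** Berezansky and Braverman (2021, Theorem 4.1) use a related substitution to test the stability of second-order systems. For $z''+z'+A(\tau)z=0$, with the identity as reference damping, their test reads $\sup\|I-4A\|<1$. This excludes the large Gram matrices that the LDF theorem allows.

## 3 Background

*Dynamics.* Let $v_\theta$ be the trained vector field, and let $g:\mathbb R^n\to\mathbb R^m$ be a constraint with Jacobian $J_g$. For $c>0$, the flow with time-rescaling exponent $p=2$ is

$$
\dot x_t=v_\theta(x_t,t)-J_g(x_t)^\top\big(\lambda_t+c\,g(x_t)\big),\qquad
\dot\lambda_t=\frac{g(x_t)}{(1-t)^2},\qquad \lambda_0=0. \tag{1}
$$

Write $A(t):=J_g(x_t)J_g(x_t)^\top$. Vector norms are Euclidean and matrix norms are spectral.

*Assumptions.* The hypotheses of Kurtz and Davydov are the following.

- **(A1)** *Smoothness:* $g$ is $C^2$, $v_\theta$ is $C^1$ on $\mathbb R^n\times[0,1)$, and $J_g$ and $v_\theta$ are bounded along the trajectory.
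- **(A2)** *Constraint qualification:* the eigenvalues of $A(t)$ stay in a compact subset of $(0,\infty)$.
- **(A3)** *Bounded trajectory:* the solution is defined on $[0,1)$ and $x_t$ is bounded.
- **(A4)** *Small variation:* for some $A_*\succ0$, we have $\rho:=\big(\|A_*^{-1}+\frac12I\|+1\big)\sup_t\|A(t)-A_*\|<1$.

Throughout, we set

$$
\mu:=\lambda_{\min}(A_*),\qquad \delta:=\sup_t\|A(t)-A_*\|,\qquad\text{so that}\qquad \rho=\Big(\frac1\mu+\frac32\Big)\delta. \tag{2}
$$

*Objective.* The result to be proved (Kurtz and Davydov, 2026, Theorem 1) is that $\|g(x_t)\|$ and $(1-t)\|\lambda_t\|$ are both $O((1-t)^\alpha)$ as $t\to1^-$, where

$$
\alpha:=\frac{1-\rho}{\lambda_{\max}(P)},\qquad
P:=\begin{pmatrix}2A_*^{-1}+I&-I\\-I&I+A_*\end{pmatrix}.
$$

## 4 Dual Flows as Oscillators

### 4.1 The Substitution

Put $u:=g(x_t)$. By the chain rule, (1) gives

$$
\dot u=-A(t)\lambda+f(t),\qquad \dot\lambda=\frac{u}{(1-t)^2}, \tag{3}
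$$

where $f:=J_gv_\theta-cAu$ is bounded by (A1) and (A3). In the time $\tau=-\log(1-t)$, the variable $y=\sqrt{1-t}\,\lambda$ satisfies

$$
y''+\big(A-\tfrac14I\big)y=e^{-\tau/2}f, \tag{4}
$$

as we check in Appendix A.1. This is an undamped oscillator with stiffness $A-\frac14I$ and integrable forcing.

### 4.2 Theoretical Analysis

*Main result.* The analysis of (4) gives the original theorem with a better exponent.

**Theorem 1 (Convergence for equality constraints).** *Assume (A1)–(A4), and let $\beta:=(1-\rho)\min\{\mu,\frac12\}$. Then $\beta>\alpha$, and the solution of (1) obeys*

$$
\|g(x_t)\|+(1-t)\|\lambda_t\|=O\big((1-t)^\beta\big)\qquad\text{as }t\to1^-.
$$

*In particular, both terms are $O((1-t)^\alpha)$. Moreover, $x_1:=\lim_{t\to1^-}x_t$ exists and $g(x_1)=0$.*

For affine $g$, the matrix $A$ is constant and is positive definite by (A2). Thus (A4) holds with $A_*=A$ and $\rho=0$.

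The proof compares the stiffness in (4) with a constant matrix $W$ that we are free to choose.

**Lemma 2 (Oscillator bound).** *Let $u,\lambda\in C^1([0,1);\mathbb R^m)$ satisfy (3) for some matrix function $A$ and some bounded $f$. Let $\omega>0$, and let $W\succeq\omega^2I$ be a constant symmetric matrix with $\|A(t)-\frac14I-W\|\le d$ for all $t$. Then*

$$
\|u\|+(1-t)\|\lambda\|=O\big((1-t)^\gamma\big),\qquad \gamma:=\frac12-\frac{d}{2\omega}.
$$

*The role of (A4).* The proof of Theorem 1 gives a positive exponent whenever $\delta<\min\{\mu,\sqrt{\mu/2}\}$. This range grows with $\mu$, whereas (A4) always forces $\delta<\frac23$.

### 4.3 Inequality Constraints

For a constraint $h(x)\le0$ with $h:\mathbb R^n\to\mathbb R^k$, Kurtz and Davydov add a slack variable:

$$
\begin{aligned}
\dot x_t&=v_\theta(x_t,t)-J_h(x_t)^\top\big(\lambda_t+c\,(h(x_t)+s_t)\big),\\
\dot s_t&=-c\,s_t+\operatorname{ReLU}\big(-c\,h(x_t)-\lambda_t\big),\\
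\dot\lambda_t&=(h(x_t)+s_t)/(1-t)^2,
\end{aligned} \tag{5}
$$

with $\lambda_0=0$ and $s_0=\operatorname{ReLU}(-h(x_0))$. Their assumptions (B1)–(B3) are (A1)–(A3) for $h$, with $s_t$ also bounded. Define $A$, $\mu$ and $\delta$ as before, using $J_h$. Assumption (B4) asks for a matrix $A_*\succ0$ such that

$$
\frac{\sqrt5}{2}\,\delta<\kappa_0:=\frac12\min_D\lambda_{\min}\begin{pmatrix}I&D-I\\D-I&A_*+I-D\end{pmatrix},
$$

where $D$ ranges over diagonal $0/1$ matrices. The exponent in their Theorem 3 is

$$
\tilde\alpha:=\frac{\kappa_0-\frac{\sqrt5}{2}\delta}{\lambda_{\max}(\tilde P)},\qquad
\tilde P:=\begin{pmatrix}I&-\frac12I\\-\frac12I&A_*+\frac12I\end{pmatrix}.
$$

**Theorem 3 (Convergence for inequality constraints).** *Assume (B1)–(B4), and let $\tilde\beta:=\frac12\big(1-\frac{1+2\delta}{\sqrt{1+4\mu}}\big)$. Then $\tilde\beta\ge\tilde\alpha>0$, and the solution of (5) obeys*

$$
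\|\operatorname{ReLU}(h(x_t))\|+(1-t)\|\lambda_t\|=O\big((1-t)^{\tilde\beta}\big)\qquad\text{as }t\to1^-.
$$

*Moreover, $x_1:=\lim_{t\to1^-}x_t$ exists and $h(x_1)\le0$.*

Here we apply Lemma 2 with $W=A_*+\frac14I$. For this choice of $W$, the quadratic part of our energy is a rescaling of the Lyapunov function in Lemma 4 of Kurtz and Davydov. We do not use that lemma.

## 5 Numerical Comparison

Table 1 evaluates both equality exponents for affine constraints with Gram matrix $\mu I$. In this case $\alpha=\frac12\big(1-\sqrt{1-4/T}\big)$, where $T=2+\mu+2/\mu$. An inpainting mask corresponds to $\mu=1$. Appendix B shows that the entries equal to $\frac12$ are sharp.

| $\mu$ | 0.1 | 0.5 | 1 | 4 | 100 |
|---|---|---|---|---|---|
| $\alpha$ (Kurtz and Davydov) | 0.048 | 0.190 | 0.276 | 0.190 | 0.010 |
| $\beta$ (Theorem 1) | 0.1 | 0.5 | 0.5 | 0.5 | 0.5 |

*Table 1: Guaranteed decay exponents. Larger is better.*

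## 6 Conclusion

The multiplier in LDF is a rescaled undamped oscillator. The rescaling contributes the decay exponent $\frac12$, and a mismatch $d$ in the stiffness costs at most $d/(2\omega)$. This one estimate proves both convergence theorems. We have not treated $p>2$ or the reduced inequality dynamics, which Kurtz and Davydov leave open.

## Appendix A: Proofs

### A.1 Proof of Lemma 2 and Theorem 1

*Proof of Lemma 2.*

**Step 1 (Substitution).** Write $1-t=e^{-\tau}$ and $\lambda=e^{\tau/2}y$, and let a prime denote $\frac{\mathrm d}{\mathrm d\tau}=e^{-\tau}\frac{\mathrm d}{\mathrm dt}$. The second equation of (3) says that $u=e^{-\tau}\lambda'$, so

$$
u=e^{-\tau/2}\big(y'+\tfrac12y\big),\qquad (1-t)\lambda=e^{-\tau/2}y. \tag{6}
$$

Hence $y$ is $C^2$ and $u'=e^{-\tau/2}(y''-\frac14y)$. The first equation of (3) says that $u'=-e^{-\tau/2}Ay+e^{-\tau}f$. Equating the two expressions gives (4).

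**Step 2 (Energy growth).** Let $C:=\sup\|f\|$ and $E:=1+\|y'\|^2+y^\top Wy$. By the AM–GM inequality, both $2\omega\|y\|\|y'\|$ and $2\|y'\|$ are at most $E$. So (4) gives

$$
E'=2\langle y',\,y''+Wy\rangle\le2\|y'\|\big(d\|y\|+Ce^{-\tau/2}\big)\le\Big(\frac d\omega+Ce^{-\tau/2}\Big)E.
$$

Integrating $E'/E$ yields $E(\tau)\le E(0)\,e^{2C+d\tau/\omega}$. Thus $y$ and $y'$ are $O(e^{d\tau/(2\omega)})$, and (6) gives the claim. ∎

*Proof of Theorem 1.* As noted in Section 4.1, $u=g(x_t)$ satisfies (3) with $f$ bounded. We apply Lemma 2, using the formula for $\rho$ in (2).

- If $\mu\ge\frac12$, take $W=A_*-\frac14I$, $\omega=\sqrt{\mu/2}$ and $d=\delta$. Since $\sqrt{2/\mu}\le\frac1\mu+\frac12$, we have $d/\omega\le\rho$. Hence $\gamma\ge\frac12(1-\rho)=\beta$.
- If $\mu<\frac12$, take $W=A_*+(\frac14-\mu)I$, $\omega=\frac12$ and $d=\delta+\frac12-\mu$. Then $\gamma=\mu-\delta\ge\mu(1-\rho)=\beta$.

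This proves the rate. The diagonal blocks of $P$ give

$$
\lambda_{\max}(P)\ge\max\{1+2/\mu,\ 1+\mu\}>\max\{1/\mu,\ 2\},
$$

so $\alpha<\beta$. Finally, (1) now shows that $\|\dot x_t\|=O((1-t)^{\beta-1})$, which is integrable. So $x_1$ exists, and $g(x_1)=0$ by continuity. ∎

### A.2 Proof of Theorem 3

**Step 1 (Rate).** Put $u:=h(x_t)+s_t$. By (5), each entry of $e^{ct}s_t$ is nondecreasing. Hence $s_t\ge0$ and $\|\operatorname{ReLU}(h(x_t))\|\le\|u\|$. The chain rule gives

$$
\dot u=-A\lambda+\operatorname{ReLU}(-\lambda)+f,
$$

where

$$
f:=J_hv_\theta-cAu-cs+\big[\operatorname{ReLU}(-ch-\lambda)-\operatorname{ReLU}(-\lambda)\big].
$$

The bracket has norm at most $c\|h\|$, so $f$ is bounded by (B1) and (B3). Also $\operatorname{ReLU}(-\lambda_t)=-D_t\lambda_t$ for a diagonal $0/1$ matrix $D_t$, and $\|D_t-\frac12I\|=\frac12$. Lemma 2 therefore applies with $A+D_t$ in place of $A$, and with

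$$
W=A_*+\tfrac14I,\qquad \omega=\sqrt{\mu+\tfrac14},\qquad d=\delta+\tfrac12.
$$

It gives the exponent $\gamma=\tilde\beta$.

**Step 2 (Comparison of exponents).** Note that $\omega\le\mu+\frac12\le\lambda_{\max}(\tilde P)$. In the definition of $\kappa_0$, take $D=0$ and restrict each block to a $\mu$-eigenvector of $A_*$. The resulting matrix $\left(\begin{smallmatrix}1&-1\\-1&1+\mu\end{smallmatrix}\right)$ has determinant $\mu=\omega^2-\frac14$, and its larger eigenvalue is at least $1+\mu\ge\omega+\frac12$. Hence $2\kappa_0\le\omega-\frac12$, and (B4) gives

$$
0<\tilde\alpha\le\frac{2\kappa_0-\sqrt5\,\delta}{2\omega}\le\frac{\omega-\frac12-\delta}{2\omega}=\tilde\beta.
$$

As before, $\dot x_t$ is integrable, so $x_1$ exists and $h(x_1)\le0$. ∎

## Appendix B: Sharpness of the Exponent

Take $n=m=1$, $v_\theta=0$, $x_0\ne0$, and $g(x)=\sqrt\mu\,x$ with $\mu\ge\frac12$. System (1) is linear, so its solution exists on $[0,1)$. Here $f=-c\mu u$, and (4) and (6) give

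$$
y''+\big(\mu-\tfrac14\big)y=-c\mu e^{-\tau}\big(y'+\tfrac12y\big).
$$

Let $H:=(y')^2+(\mu-\frac14)y^2$. Since $|yy'|\le H$, we have $|H'|\le3c\mu e^{-\tau}H$. As $H(0)=\mu x_0^2>0$, the function $H$ stays between two positive constants. By (6), $|g(x_t)|+(1-t)|\lambda_t|$ then stays between two positive multiples of $\sqrt{1-t}$. In particular, (A1)–(A4) hold with $\rho=0$, and the exponent $\beta=\frac12$ is exact.
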